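# How Far Can the Root Bound for Wildfire Suppression Be Improved? Integrality Gaps from Induced Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boussioux, Jacquillat, Reger and Wachspress (2026) assign crews to $G$ wildfires through a two-sided set partitioning model, and strengthen its relaxation with cuts and branching. This paper bounds how much any such strengthening can gain. We take zero crew costs, damage in $[0,1]$ per fire, and a fixed horizon, workload per fire and number of crew classes. The answer depends on one parameter of the map: the largest number $\mu$ of trips that meet a common travel deadline while no origin can reach another trip's destination in time. For arbitrary non-linear fire dynamics, the additive integrality gap is $O(\mu\log(2+G/\mu))$. On every map whose radius is small enough relative to the horizon, some instance has a gap of at least $(\mu-1)/4$, even with all valid single-period cuts. A family of road networks attains the upper bound, including the logarithm. For long enough fixed horizons, the worst-case gap is therefore $G^{1/3+o(1)}$ with high probability for uniformly random fires in a fixed square of side at least one period of travel. It is $\Theta(\log G)$ over road networks with a large enough fixed number of hubs and clusters. The Shapley–Folkman lemma gives only $O(G)$.

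## 1. Introduction

In a severe fire season, many fires compete for crews that need hours or days to move between them. Boussioux et al. (2026) choose a suppression plan for each fire and a route for each crew, and require supply to cover demand at every fire in every period. Their branch-and-price-and-cut algorithm ends with optimality gaps of 0.07–1.15% on their national instances. Their computations also suggest that the root relaxation is already strong. We ask how far its value can be from the integer optimum, and how much of that distance their cuts can remove.

Two features make the question difficult:

- *Many linking constraints.* Classical bounds charge one unit of non-convexity per linking constraint. This model has one such constraint per fire and period, so these bounds are vacuous.
- *No order on the resources.* Rounding methods for bin packing replace items by larger ones. One location need not dominate another, since each may be closer to different fires.

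We answer the question in terms of *exclusive trips*. Trips $(a_i,b_i)$ between fires are exclusive if, within a common deadline, $a_i$ can reach $b_j$ exactly when $i=j$. They form an induced matching in a bipartite reachability graph. Let $\mu$ be the largest number of exclusive trips. In this introduction, crew costs are zero, each fire's damage lies in $[0,1]$, and the horizon, the workload per fire and the number of crew classes are fixed.

Our first contribution is a rounding theorem. Duplicating $O(\mu\log(2+G/\mu))$ crews suffices to match the value of the linear relaxation, whatever the fire dynamics. With the original crews, the integrality gap obeys a bound of the same order. No cuts or branching rules can raise the root bound by more. The result allows rest requirements and jurisdictions, and follows from a theorem for arbitrary acyclic crew networks.

Our second contribution is a lower bound for each individual map. If the horizon is at least three times an integer bound on the map's radius, some instance has a gap of at least $(\mu-1)/4$. The gap survives all valid inequalities that involve a single period. These include the GUB cover cuts, the augmented GUB cuts, and the whole robust family of Boussioux et al. Thus $\mu$ determines the worst-case gap of such a map up to a logarithm, with or without these cuts.

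Our third contribution is an eleven-period construction with gap $\Omega(\mu\log(2+G/\mu))$, again after all single-period cuts. Both $\mu$ and $G/\mu$ can have any order of magnitude, so the rounding theorem has the optimal dependence on each.

Our fourth contribution is to evaluate $\mu$. It is bounded on road networks with boundedly many hubs and clusters. It is $\Theta(G^{1/3})$ with high probability for random fires in a fixed square of side at least one.

**Table 1.** Worst-case additive gap, under the conditions of Sections 4–6.

| Map | Lower bound, with all single-period cuts | Upper bound, without cuts |
|---|---|---|
| Any given map of bounded radius | $(\mu-1)/4$ | $O(\mu\log(2+G/\mu))$ |
| Maps of Theorem 3 | $\Omega(\mu\log(2+G/\mu))$ | $O(\mu\log(2+G/\mu))$ |
| Worst map with boundedly many hubs and clusters | $\Omega(\log G)$ | $O(\log G)$ |
| Random fires in a square | $\Omega(G^{1/3})$ | $O(G^{1/3}\log G)$ |

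All proofs are in the Electronic Companion.

## 2. Literature Review

*Optimizing wildfire suppression.* Boussioux et al. (2026) establish the validity of their cuts and study their strength computationally. They give no bound on the integrality gap. Delazeri and Ritt (2026) prove hardness results for a different problem, in which resources delay one fire on a graph.

*Gaps of decomposition bounds.* Aubin and Ekeland (1976) use the Shapley–Folkman lemma to bound the duality gap by the number of linking constraints. Udell and Boyd (2016) and Kerdreux et al. (2017) refine this count through active constraints, extended formulations and sampling. In our setting, linearly many linking constraints can be active even when $\mu$ is bounded (Theorem 3). Bramel and Simchi-Levi (1997) show that the relative gap of the set covering model for routing with time windows vanishes for random customers. Our bounds are additive and hold for all fire dynamics at once.

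*Rounding and discrepancy.* The closest techniques come from bin packing. Karmarkar and Karp (1982) group and shift items along their size order, and Hoberg and Rothvoss (2017) obtain a logarithmic additive gap. Eisenbrand, Kakimura, Rothvoß and Sanità (2011) study additive gaps for covering problems with ordered replacement. Eisenbrand, Pálvölgyi and Rothvoß (2011) connect these gaps to the discrepancy of permutations. That discrepancy is logarithmic for three permutations, by Bohus (1990) and Newman and Nikolov (2011); see also Newman et al. (2012).

We borrow grouping and shifting from this literature, and the dimension count from Beck and Fiala (1981). The new step is to replace the size order with a Gallai–Milgram path cover of the current crew flow. These paths are not transitive, so they permit only small moves, which we control with a concave potential. Induced matchings also underlie the mim-width of Vatshelle (2012). To our knowledge, they have not been used to characterize an additive integrality gap. Our hub condition is modeled on highway dimension (Abraham et al. 2010). The exponent $1/3$ is familiar from random convex chains (Ambrus and Bárány 2009).

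## 3. Optimization Model Formulation

### 3.1. Problem statement and structure

There are $G$ fires, $J$ crews and $T$ periods. Fire $g$ has a finite set $\mathcal Q_g$ of plans. A plan $q$ is a demand vector $(B_{qt})_t\in\mathbb Z_+^T$ with damage $d_q$. The zero plan is always available.

Crews are divided into $C$ classes. Crews in a class share a finite acyclic network, but may have different start nodes. Certain other nodes are *tasks*, each labeled by a fire and a period. Along any path, the periods of the tasks strictly increase. Subdividing the working arcs of a time-space-rest network gives this form.

A route $p\in\mathcal P_j$ is a path from the start node of crew $j$ to a terminal node. We set $A_{pgt}=1$ if it contains a task labeled $(g,t)$, and $A_{pgt}=0$ otherwise. Every crew has a route, and tasks that lie on no route are deleted. Let $N\ge1$ be the number of tasks over all classes.

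**Assumption 1.** *Crew routes have zero cost. Every plan satisfies $d_q\in[0,1]$ and $\sum_tB_{qt}\le W$, for an integer $W\ge1$.*

Boussioux et al. also use zero crew costs in their implementation. The condition on $d_q$ only fixes the unit, which is the largest range of damage at one fire.

### 3.2. Two-sided set partitioning formulation

The formulation of Boussioux et al. is then

$$
\begin{aligned}
\mathrm{OPT}=\min\ &\sum_g\sum_{q\in\mathcal Q_g}d_qy_q\\
\text{s.t. }&\sum_{q\in\mathcal Q_g}y_q=1\quad\forall g,\qquad \sum_{p\in\mathcal P_j}z_p=1\quad\forall j,\\
&\sum_j\sum_{p\in\mathcal P_j}A_{pgt}z_p\ \ge\sum_{q\in\mathcal Q_g}B_{qt}y_q\quad\forall g,t,\qquad y,z\text{ binary}.
\end{aligned}
$$

Let $\mathrm{LP}$ be the value of its linear relaxation. The *snapshot* of $(y,z)$ in period $t$ consists of the quantities

$$
\sum_{q\in\mathcal Q_g}\mathbf 1[B_{qt}=D]\,y_q\quad\forall g,D,\qquad\qquad\sum_{p\in\mathcal P_j}A_{pgt}z_p\quad\forall j,g.
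$$

A *single-period cut* is a linear inequality in one snapshot that all feasible integer solutions satisfy. This covers Proposition 2 and Theorems 1–2 of Boussioux et al. Let $\mathrm{LP}^+$ be the value of the relaxation with all single-period cuts added. Then $\mathrm{LP}\le\mathrm{LP}^+\le\mathrm{OPT}$.

### 3.3. Exclusive legs and exclusive trips

Let $u$ be a crew or a task, and let $v$ be a task of the same class. The pair $(u,v)$ is a *leg* if a nontrivial path leads to $v$ from $u$, or from its start node when $u$ is a crew.

**Definition 1.** Legs $(u_1,v_1),\dots,(u_m,v_m)$ are *exclusive* if $(u_i,v_j)$ is not a leg whenever $i\ne j$. The largest such $m$ is denoted by $\iota$.

A *map* places the fires and bases in a metric space with travel times $tt$, measured in periods of travel.

**Definition 2.** For an integer $r\ge1$, pairs of fires $(a_1,b_1),\dots,(a_m,b_m)$ are *$r$-exclusive trips* if $tt(a_i,b_j)<r$ holds exactly when $i=j$. We allow $a_i=b_i$. The largest such $m$, over all $r$, is denoted by $\mu$.

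The next assumption links the two parameters. It models the travel rule in the experiments of Boussioux et al., where the unit is six hours and a shorter trip costs no working day.

**Assumption 2.** *Each class has one base. It has at most one task per fire, period and status (rested or unrested). A crew starts at its base or at a fire, and is treated below as an unrested task at that location in period 0. Within a class:*

1. *Tasks $(g,t)$ and $(g',t')$ of equal status form a leg exactly when $tt(g,g')<t'-t$.*
2. *An unrested $u$ and a rested $v$ form a leg exactly when $e(u)\le l(v)$. Here $e(u)$ is the earliest end of a rest at the base after $u$, and $l(v)$ is the latest departure from the base that reaches $v$.*
3. *No leg leads from a rested task to an unrested one.*

Classes may differ in their bases, jurisdictions and rest deadlines.

## 4. Rounding the Two-Sided Relaxation

Our main theorem needs no geometry. The constants in this section are absolute.

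**Theorem 1.** *Under Assumption 1, there is an integer*

$$R=O\big(W^4\,\iota\log(2+N/\iota)\big)$$

*such that adding $R$ duplicates of existing crews permits an integer solution of damage at most $\mathrm{LP}$. Without additional crews, $\mathrm{OPT}\le\mathrm{LP}+TR$.*

The proof views the fractional routes as a flow on legs. Among any $\iota+1$ legs, one can be redirected to the destination of another. By the Gallai–Milgram theorem, any set of legs can therefore be arranged in at most $\iota$ sequences of redirections. A small amount of extra flow at the head of each sequence creates slack along its entire length.

This slack lets us replace a whole group of linking constraints by one equation. The remaining degrees of freedom move many fires toward integrality at once. Each constant-factor reduction of a fractionality potential costs $O(W^4\iota)$ crews, and logarithmically many reductions suffice.

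**Corollary 1.** *Under Assumptions 1 and 2, $\iota\le4CT^2\mu$. Hence Theorem 1 holds with $R=O\big(CT^2W^4\mu\log(2+G/\mu)\big)$, and*

$$\mathrm{OPT}-\mathrm{LP}=O\big(CT^3W^4\,\mu\log(2+G/\mu)\big).$$

## 5. Limits of Single-Period Cutting Planes

The lower bounds use a *basic fleet*. All crews belong to one class and start at one base, and no rest is due within the horizon. The tasks are all pairs $(g,t)$ with $tt(\text{base},g)<t$. They are unrested and obey Assumption 2.

### 5.1. A lower bound for every map

**Theorem 2.** *Consider any map whose fires are at distance less than $\rho$ from a base, where $\rho$ is an integer, and let $T\ge3\rho$. There is an instance on this map, with a basic fleet and satisfying Assumption 1 with $W=3$, such that*

$$\mathrm{OPT}-\mathrm{LP}^+\ge(\mu-1)/4.$$

*Example with $J=2$.* Take two $r$-exclusive trips. Each origin needs one crew, and each destination needs two crews $r$ periods later. The relaxation sends one crew along each trip and half-serves each destination, so it meets three requirements in total. An integer solution meets at most two. Yet the later snapshot is also obtained by sending both crews to a random destination, so no single-period cut detects the conflict.

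**Remark 1.** The travel rule matters. Suppose instead that every move between fires costs at least one working period. The legs that stay at a fire for two consecutive periods are then exclusive across all $G$ fires. If every fire can be reached before the last period, the same construction with $a_i=b_i$ gives a gap of at least $(G-1)/4$.

### 5.2. The logarithm is necessary

**Theorem 3.** *For all integers $m,k\ge1$, there is a road network with $G=4m(3^k+1)$ fires and $m\le\mu\le13m$ that carries an instance with*

$$\mathrm{OPT}-\mathrm{LP}^+\ge mk/6=\Omega\big(\mu\log(2+G/\mu)\big).$$

*The instance has a basic fleet and $T=11$, and satisfies Assumption 1 with $W=3$. No plan demands more than one crew in a period.*

The road lengths encode three orderings of the fires and their reversals. The relaxation saves half of each fire. An integer solution would have to save about half of every initial segment of every ordering, which the theorem of Newman and Nikolov rules out.

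## 6. Road Networks and Random Maps

A map has *$h$ hubs* if there are $h$ points such that any two fires at distance at least $1/2$ have a shortest path through one of them. It has *$h'$ clusters* if its fires are covered by $h'$ sets of diameter at most $1/2$.

**Proposition 1.** *A map with $h$ hubs and $h'$ clusters has $\mu\le h+h'$.*

For fixed $h,h',C,T,W$, Corollary 1 thus gives a gap of $O(\log G)$. The map of Theorem 3 with $m=1$ has six hubs and seven clusters, so this order is attained.

**Theorem 4.** *Fix $L\ge1$. Place $G$ fires independently and uniformly in $[0,L]^2$, with Euclidean travel times and a base at the center. With probability tending to one, $\mu=\Theta(G^{1/3})$. On that event, for fixed $C$, $W\ge3$ and $T\ge3\lceil L\rceil$:*

1. *Every instance satisfying Assumptions 1 and 2 has $\mathrm{OPT}-\mathrm{LP}=O(G^{1/3}\log G)$.*
2. *Some such instance has $\mathrm{OPT}-\mathrm{LP}^+=\Omega(G^{1/3})$.*

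The first statement holds even if the crews and the dynamics are chosen after the locations are revealed. Some restriction on the locations is needed: two suitably placed parallel rows of fires have $\mu\ge\lfloor G/2\rfloor$ (see EC.3.2).

## 7. Conclusion

Under our assumptions, the number of exclusive trips determines a map's worst-case integrality gap up to a logarithm, and the logarithm cannot be removed in general. On any given map, single-period cuts improve the order of this worst case by at most that logarithm. On the maps of Theorem 3, they do not improve its order at all. Cuts that do better on these maps must link several periods.

The results have limits. The constants are large, and the number of crew classes must be small relative to the number of fires. The upper bound therefore does not certify the gaps observed by Boussioux et al. The lower bounds use constructed dynamics, which need not be deferral-proof in their sense. The best dependence on $W$, the extension to travel costs, and the need for the logarithm on random planar maps remain open.

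---

# Electronic Companion

## EC.1. Proofs from Section 4

### EC.1.1. A transportation problem

A *column* of fire $g$ is a plan $q\in\mathcal Q_g$ together with a task labeled $(g,t)$ for each of its $B_{qt}$ units of demand, in every period $t$. These units are the column's *slots*. Tasks may repeat, but slots of different columns are distinct objects. A column has at most $W$ slots and inherits the damage of its plan.

A *weighting* $\lambda$ gives each fire a probability distribution over its columns. Let $d(\lambda)$ be its total expected damage, and define

$$\Phi(\lambda)=\sum_\kappa\big(\sqrt{\lambda_\kappa}-\lambda_\kappa\big)=\sum_\kappa\sqrt{\lambda_\kappa}-G\ \ge0.$$

For real $R\ge0$, consider the following uncapacitated transportation problem.

- Each crew is a supply node of mass 1.
- Each slot $s$ of column $\kappa$ gives a supply node $s^+$ and a demand node $s^-$, both of mass $\lambda_\kappa$.
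- A supply node $\mathsf{res}$ has mass $R$, and a demand node $\mathsf{end}$ has mass $J+R$.

A crew or a node $s^+$ is joined to a node $s'^-$ when the underlying crew or task forms a leg with the task of $s'$. The node $\mathsf{res}$ is joined to every demand node, and every supply node is joined to $\mathsf{end}$. We call $(\lambda,R)$ *feasible* if this problem has a feasible flow.

**Lemma EC.1.**

1. *There is a feasible pair $(\lambda^0,0)$ with $d(\lambda^0)=\mathrm{LP}$ and $\Phi(\lambda^0)\le N$.*
2. *If $(\lambda,R)$ is feasible, then so is $(\lambda',R')$ for every weighting $\lambda'$ and every $R'\ge R+W\|\lambda-\lambda'\|_1$.*
3. *If $(\lambda,R)$ is feasible and integral, the selected plans can be served by the original crews and $R$ duplicates.*

*Proof.* (1) Let $(y,z)$ solve the relaxation, and let $f_v$ be the total weight of the routes containing task $v$. For each fire, draw a plan from $y$. Assign each unit of its demand at $(g,t)$ to a task $v$ with that label, with probability proportional to $f_v$. By the linking constraints, this is well defined, and the expected number $b_v$ of slots with task $v$ is at most $f_v$.

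Let fire $g$ have $N_g$ tasks. By Carathéodory's theorem, a distribution on at most $N_g+2$ columns has the same values $b_v$ and the same expected damage. It contributes at most $\sqrt{N_g+2}-1\le N_g$ to $\Phi$ if $N_g\ge1$. If $N_g=0$, the fire has only its zero column and contributes nothing. This defines $\lambda^0$.

Now draw the routes from $z$, and keep each visit to $v$ with probability $b_v/f_v$. Each crew yields a sequence of legs, to which we append $\mathsf{end}$. The expected usage of these pairs is a flow in which $b_v$ units enter and leave each task $v$. Split this flow among the slots with task $v$, in proportion to their weights. The result is feasible with $R=0$.

(2) Change the slots one at a time. If the mass of $s$ rises by $\delta$, add $\delta$ to $(\mathsf{res},s^-)$ and to $(s^+,\mathsf{end})$. If it falls by $\delta$, redirect $\delta$ of the flow entering $s^-$ to $\mathsf{end}$, and let $\mathsf{res}$ take over $\delta$ of the flow leaving $s^+$. Either operation raises $R$ by $\delta$. Any further increase goes on $(\mathsf{res},\mathsf{end})$.

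(3) A feasible transportation problem with integer masses has an integral flow. Each selected slot then has one predecessor and one successor. Periods increase along legs, so the slots form chains. At most one chain starts at each crew, and at most $R$ start at $\mathsf{res}$.

A chain starting at a crew lies on one of its routes. A chain starting at $\mathsf{res}$ lies on a route of any crew that can reach its first task, and we duplicate such a crew. Slots of the same period lie on different chains, so all demands are met. ∎

### EC.1.2. Most nodes have a heavy edge

Write $\langle b\rangle$ for the distance from $b$ to the nearest integer.

**Lemma EC.2.** *Let $x$ be a feasible flow supported on a forest, with node masses $b_v$. Let $U$ be a set of nodes and $0<\tau\le1/2$. Let $U'$ consist of the nodes of $U$ whose edges all carry less than $\tau$. Then*

$$\sum_{v\in U'}b_v\le2\tau|U|+\sum_{v\notin U}\langle b_v\rangle.$$

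*Proof.* For $v\in U$ and a forest edge $e$ at $v$, the *branch* of $(v,e)$ is the component containing the other end of $e$ once $e$ is deleted.

At most $2|U|$ pairs $(v,e)$ have a branch that meets $U$. To see this, root each tree. At most $|U|$ pairs use the edge from $v$ to its parent. Charge every other such pair to a topmost node of $U$ in its branch. Then $v$ is that node's nearest proper ancestor in $U$, so no node is charged twice. For $v\in U'$, each of these pairs carries less than $\tau$.

Every remaining branch is a component of the forest minus $U$, attached by the single edge $e$. These branches are pairwise disjoint. The flow $x_e$ is the absolute difference between the supply and the demand in the branch. If $v\in U'$, then $x_e<1/2$, so $x_e=\langle x_e\rangle$. This is at most the sum of $\langle b_{v'}\rangle$ over the nodes $v'$ of the branch. Summing over all edges at nodes of $U'$ gives the claim. ∎

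### EC.1.3. Grouping constraints along a path cover

We use the theorem of Gallai and Milgram (1960): *if a finite digraph has no set of more than $\iota$ pairwise nonadjacent vertices, then its vertices can be partitioned into at most $\iota$ directed paths.*

**Lemma EC.3.** *Let $x$ be a feasible flow for $(\lambda,R)$, let $\sigma>0$, and let $k\ge1$ be an integer. Let $V$ be a set of slot nodes, each incident to an edge carrying at least $2\sigma$. Then $V$ can be partitioned into at most $|V|/k+\iota$ groups with the following property.*

*Change the mass of each node in $V$ by at most $\sigma/(2k)$ in absolute value, so that supply and demand change equally within each group. The resulting problem is feasible when $R$ is replaced by $R+\sigma\iota$.*

*Proof.* Let each node of $V$ choose an incident edge carrying at least $2\sigma$, and let $F$ be the set of chosen edges. Define a digraph on $F$ with an arc from $(u,v)$ to another element $(u',v')$ whenever $(u,v')$ is an edge of the transportation problem.

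A pairwise nonadjacent set of size at least two involves neither $\mathsf{res}$ nor $\mathsf{end}$. It therefore gives exclusive legs, and has size at most $\iota$. So $F$ can be partitioned into at most $\iota$ directed paths. Cut each path into blocks of $k$ consecutive elements, with a possibly shorter last block. A group consists of the nodes that chose an edge in one block. There are at most $|V|/k+\iota$ groups.

Consider a path $e_1,\dots,e_m$ with $e_i=(u_i,v_i)$. Let $\alpha_i$ be the change in the mass of $u_i$ if $u_i$ chose $e_i$, and zero otherwise. Define $\beta_i$ for $v_i$ in the same way. Set $S_0=0$ and $S_i=\sum_{h\le i}(\alpha_h-\beta_h)$. By assumption, $S_i=0$ at the end of each block. Hence $S_i$ and $\beta_i-S_{i-1}$ are signed sums of at most $2k$ changes, and both have absolute value at most $\sigma$.

Make the following additions to the flow:

- Add $\beta_i-S_{i-1}-\sigma$ to $e_i$, for $1\le i\le m$.
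- Add $S_i+\sigma$ to $(u_i,v_{i+1})$, for $1\le i<m$.
- Add $\sigma$ to $(\mathsf{res},v_1)$ and to $(u_m,\mathsf{end})$.

Since $S_0=S_m=0$, the net change is $\alpha_i$ at position $u_i$ and $\beta_i$ at position $v_i$. In addition, $\mathsf{res}$ and $\mathsf{end}$ each gain $\sigma$. If a node occupies several positions, these contributions add up to its prescribed change.

Only additions of the first kind can be negative. Each edge of $F$ receives one of them over all paths, and it is at least $-2\sigma$. The flow thus stays nonnegative. If there are fewer than $\iota$ paths, put the unused reserve on $(\mathsf{res},\mathsf{end})$. ∎

### EC.1.4. The improvement step

**Lemma EC.4.** *Let $(\lambda,R)$ be feasible with $\Phi(\lambda)\ge96\iota$. There are $\sigma>0$ and a feasible pair $(\lambda',R+\sigma\iota)$ such that $d(\lambda')=d(\lambda)$ and*

$$\Phi(\lambda')\le\Big(1-\frac{\sigma}{2^{35}W^4}\Big)\Phi(\lambda).$$

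*Proof.* **Step 1: choosing a scale.** For each fire, designate a column of largest weight as its *leader*. List the positive weights of all other columns as $w_1\ge w_2\ge\cdots$. The list is nonempty because $\Phi(\lambda)>0$. Choose $n$ to maximize $n^3w_n$, and set $\theta=w_n$. Then $w_i\le\theta(n/i)^3$ for all $i$, so

$$\Phi(\lambda)\le\sum_i\sqrt{w_i}\le n+\sum_{i>n}(n/i)^{3/2}\le3n.\tag{EC.1}$$

The columns with $n/2<i\le n$ have weights in $[\theta,8\theta]$. Pair them within each fire, and pair any leftover column with its fire's leader. This gives $p\ge n/4$ disjoint pairs. In each pair, both weights are at least $\theta$ and one is at most $8\theta$. By (EC.1), $p\ge8\iota$.

Call the slot nodes of the paired columns *moving*. There are at most $4Wp$ of them. Set

$$\sigma=\frac{\theta}{2^{13}W^2},\qquad\eta=\frac{\sigma}{32W}.$$

**Step 2: finding heavy edges.** Take a basic feasible flow, so that its support is a forest. A moving node is *bad* if all its edges carry less than $2\sigma$.

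Let $U$ consist of $\mathsf{res}$, $\mathsf{end}$, the nodes of the listed columns with $i\le8Wn$, and the nodes of the leaders of their fires. Then $U$ contains all moving nodes, and $|U|\le2+32W^2n\le34W^2n$.

Outside $U$, crews and columns of weight zero have integer masses. A leader outside $U$ has weight one minus the other weights of its fire, and these all have index above $8Wn$. Each column has at most $2W$ nodes. Therefore

$$\sum_{v\notin U}\langle b_v\rangle\le4W\sum_{i>8Wn}w_i\le\frac{4W\theta n^3}{2(8Wn)^2}\le\frac{\theta n}{32}.$$

Also $4\sigma|U|\le\theta n/32$. By Lemma EC.2 with $\tau=2\sigma$, the bad nodes have total mass at most $\theta n/16$. Each has mass at least $\theta$, so there are at most $n/16\le p/4$ of them.

**Step 3: counting dimensions.** Apply Lemma EC.3 with $k=16W$ to the moving nodes that are not bad. It gives at most $p/4+\iota$ groups.

For $\xi\in[-\eta,\eta]^p$, let $\lambda(\xi)$ be obtained by moving weight $\xi_i$ from the first to the second column of pair $i$. This is a weighting because $\eta\le\theta$. Impose the following homogeneous linear equations on $\xi$:

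- The mass of each bad node is unchanged.
- Supply and demand change equally in each group.
- The damage is unchanged.

There are at most $p/2+\iota+1\le3p/4$ equations. Together with the box, they define a polytope that contains zero and is symmetric about it. Let $\xi$ be a vertex. At least $p/4$ of its coordinates equal $\pm\eta$. By Lemma EC.3, both $\lambda(\xi)$ and $\lambda(-\xi)$ are feasible with reserve $R+\sigma\iota$.

**Step 4: decreasing the potential.** For $0<\eta\le w\le\min\{1,8\theta\}$, the binomial series gives

$$\frac{\sqrt{w+\eta}+\sqrt{w-\eta}}2\le\sqrt w-\frac{\eta^2}{8w^{3/2}}\le\sqrt w-\frac{\eta^2}{64\theta}.$$

Apply this to the lighter column of each pair with $|\xi_i|=\eta$, and use concavity for all other columns. One of the two weightings $\lambda(\pm\xi)$ then decreases $\Phi$ by at least

$$\frac p4\cdot\frac{\eta^2}{64\theta}\ \ge\ \frac{\Phi(\lambda)}{48}\cdot\frac{\sigma}{2^{29}W^4}\ \ge\ \frac{\sigma\,\Phi(\lambda)}{2^{35}W^4},$$

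where we used $p\ge n/4$ and (EC.1). ∎

### EC.1.5. Proof of Theorem 1

Let $M=2^{37}W^4$. Among feasible pairs with $d(\lambda)=\mathrm{LP}$, minimize

$$\Psi(\lambda,R)=R+M\iota\ln\big(\Phi(\lambda)+\iota\big).$$

These pairs form a polyhedron, which is nonempty by Lemma EC.1(1). The weightings are bounded, and $\Psi$ is continuous and tends to infinity with $R$. So a minimizer $(\lambda,R)$ exists. Comparing it with $(\lambda^0,0)$ gives

$$R\le M\iota\ln(1+N/\iota).$$

Suppose that $\Phi(\lambda)\ge96\iota$. The step of Lemma EC.4 raises $R$ by $\sigma\iota$ and lowers $\ln(\Phi+\iota)$ by at least $\sigma/(2^{36}W^4)$. It thus lowers $\Psi$ by at least $\sigma\iota$, a contradiction. Hence $\Phi(\lambda)<96\iota$.

Fix leaders for $\lambda$. Every other column has weight $w\le1/2$, so $\sqrt w-w\ge w/3$. The total weight of the non-leaders is therefore at most $288\iota$.

Now minimize the total weight of these non-leaders over all weightings of damage at most $\mathrm{LP}$, ignoring the flow. This linear program has one constraint besides the product of simplices. So it has an optimal vertex with at most one fractional fire. Give that fire the cheapest column in its support.

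The resulting integral weighting $\lambda'$ has damage at most $\mathrm{LP}$ and uses at most $288\iota+1$ non-leaders. Thus

$$\|\lambda-\lambda'\|_1\le2\cdot288\iota+2(288\iota+1)\le1154\iota.$$

By Lemma EC.1(2)–(3), its plans can be served with $\lceil R+1154W\iota\rceil$ duplicates. This proves the first claim.

For the second claim, delete the duplicates and switch every fire on which they worked to its zero plan. Each duplicate works on at most $T$ fires, and each switch adds at most one unit of damage. ∎

### EC.1.6. Proof of Corollary 1

Take a set of exclusive legs within one class. At most one goes from unrested to rested. Indeed, if $(u_1,v_1)$ and $(u_2,v_2)$ are two such legs with $e(u_1)\le e(u_2)$, then $(u_1,v_2)$ is also a leg. At most one starts with a crew at the base, since all those crews reach the same tasks.

Group the remaining legs by their status and their periods $0\le t<t'\le T$. There are at most $T(T+1)$ groups. Each gives $(t'-t)$-exclusive trips, and so has size at most $\mu$. Hence

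$$\iota\le C\big(T(T+1)\mu+2\big)\le4CT^2\mu.$$

Since $N\le2CTG$ and $x\mapsto x\ln(2+N/x)$ is increasing, Theorem 1 gives the result. ∎

## EC.2. Proofs from Section 5

### EC.2.1. Solutions that survive all single-period cuts

Both constructions give each fire at most three *requirements*, in distinct periods. A requirement asks for $D$ crews in period $t$. The state of the fire records which requirements have been met, and its damage is a nonincreasing function of that set. There is one plan per subset of the requirements, and it demands exactly those crews.

**Lemma EC.5.** *Consider such an instance with a basic fleet, and a feasible solution $(y,z)$ of the relaxation. Suppose that each period $t$ is of one of two kinds.*

1. *No plan in the support of $y$ has demand in period $t$.*
2. *The fires with a requirement in period $t$ form a set $S$, and each requires $D$ crews, where $D$ divides $J$ and $J/D\le|S|$. Under $y$, each of these requirements is met with probability $J/(D|S|)$. Under $z$, each crew works in period $t$ on a uniformly distributed fire of $S$.*

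*Then $(y,z)$ satisfies all single-period cuts.*

*Proof.* It suffices to write each snapshot as an average of snapshots of feasible integer solutions. For the first kind, draw the routes from $z$ and use only zero plans.

For the second kind, choose $J/D$ fires of $S$ uniformly at random. Assign the crews to them uniformly at random, $D$ per fire, and send them there from the base for period $t$. The chosen fires meet this one requirement, and all other fires use their zero plans. The solution is feasible and has the required average snapshot. ∎

### EC.2.2. Proof of Theorem 2

The claim is trivial if $\mu=1$. Otherwise, take $m=2\lfloor\mu/2\rfloor$ trips $(a_i,b_i)$ that are $r$-exclusive. The $a_i$ are distinct, and so are the $b_i$. Moreover, $r\le tt(a_1,b_2)<2\rho$, so $\rho+r\le T$.

Use $J=m$ crews. Each $a_i$ requires one crew in period $\rho$. Each $b_i$ requires two crews in period $\rho+r$. Every unmet requirement causes damage $1/2$. A fire has at most one requirement of each type, so Assumption 1 holds with $W=3$.

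*Fractional solution.* Each crew picks $i$ uniformly and works at $a_i$ in period $\rho$ and at $b_i$ in period $\rho+r$. The early requirements are met with probability one, and the late ones with probability $1/2$. This solution is feasible and satisfies the conditions of Lemma EC.5. Hence $\mathrm{LP}^+\le m/4$.

*Integer solutions.* Let $I$ index the late requirements that are met. They use $2|I|$ distinct crews. By exclusivity, none of these crews works in period $\rho$ at any $a_i$ with $i\notin I$. So at most $|I|+(m-2|I|)$ early requirements are met. In total, at most $m$ of the $2m$ requirements are met, and $\mathrm{OPT}\ge m/2$.

The gap is therefore at least $m/4\ge(\mu-1)/4$. ∎

### EC.2.3. Proof of Theorem 3

We use Theorem 1 of Newman and Nikolov (2011): *for every $k\ge1$, there are three orderings of $3^k$ elements such that every assignment of signs $\pm1$ has a prefix, in one of the orderings, whose sum has absolute value at least $k/3+1$.*

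Append one common element to these orderings, so that the number of elements $n=3^k+1$ is even. The property is preserved. Add the three reversed orderings. Let $\pi_\ell(f)\in\{1,\dots,n\}$ be the rank of element $f$ in ordering $\ell\in\{1,\dots,6\}$, and set $\varepsilon=1/(100n)$.

*The map.* There are $m$ regions and one base. Each region contains:

- six hubs $o_1,\dots,o_6$, each joined to the base by a road of length $0.1$;
- $n$ *inner fires*, one per element $f$, joined to each $o_\ell$ by a road of length $0.2-\varepsilon\pi_\ell(f)$;
- for each $\ell$, a dead-end road from $o_\ell$ with $n/2$ *outer fires of type $\ell$*, the $i$th at distance $0.8+\varepsilon(2i-3/2)$ from $o_\ell$.

Travel times are shortest-path lengths, and $G=4mn$. Every fire is at distance less than 1 from the base, so any two fires are at distance less than 2.

A direct road from a hub to an inner fire has length in $[0.19,0.2)$. Every other path from a hub to an inner fire has length at least $0.39$. Consequently:

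> (∗) The $i$th outer fire of type $\ell$ and an inner fire $f$ are at distance less than 1 exactly when they lie in the same region and $\pi_\ell(f)\ge2i-1$.

The map has $6m$ hubs in the sense of Section 6. It has $7m$ clusters, namely the outer fires on each dead-end road and the inner fires of each region. Proposition 1 gives $\mu\le13m$. Choosing one pair satisfying (∗) in each region gives $\mu\ge m$.

*The instance.* Use $J=mn/2$ crews. There are then $2J$ inner fires, and $J$ outer fires of each type. An inner fire requires one crew in each of periods 2, 6 and 10. Outer fires of types $1,\dots,6$ require one crew in periods $1,3,5,7,9,11$, respectively. Each of these six periods is adjacent to one of 2, 6 and 10. A fire is *saved*, with damage 0, if all its requirements are met. Otherwise its damage is 1.

*Fractional solution.* Each crew picks an inner fire $f$ uniformly and works there in periods 2, 6 and 10. In the period of type $\ell$, it works at outer fire number $\lceil\pi_\ell(f)/2\rceil$ of that type, in the region of $f$. This route is feasible by (∗), and because the moves from period 3 to 5 and from 7 to 9 have length less than 2.

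Each outer fire receives one crew in expectation. Each inner fire receives half a crew in each of its periods. Save every outer fire, and save each inner fire with probability $1/2$, using the zero plan otherwise. Lemma EC.5 applies with $D=1$, so $\mathrm{LP}^+\le J$.

*Integer solutions.* Let $X_0$ be the set of saved inner fires, and let $\alpha_\ell$ be the number of unsaved outer fires of type $\ell$.

Fix $\ell$. Designate one crew that serves each saved outer fire of this type. Exactly $\alpha_\ell$ crews remain undesignated. In the adjacent period among 2, 6 and 10, the fires of $X_0$ are served by distinct crews. So, after discarding at most $\alpha_\ell$ fires of $X_0$, the rest are matched to distinct outer fires of type $\ell$ at distance less than 1.

Let $X$ be what remains of $X_0$ after the discards for all six types. The damage is

$$\sum_\ell\alpha_\ell+2J-|X_0|\ \ge\ 2J-|X|.$$

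Fix a region. Give its inner fires the sign $+1$ if they are in $X$, and $-1$ otherwise. By (∗), the first $s$ fires of ordering $\ell$ can be matched to only $\lceil s/2\rceil$ outer fires. Every prefix of each of the six orderings thus has sum at most 1.

The prefix supplied by Newman and Nikolov must therefore have sum at most $-k/3-1$. Its complement is a prefix of the reversed ordering, so it has sum at most 1. The total sum is at most $-k/3$, and the region contains at most $n/2-k/6$ fires of $X$.

Summing over regions gives $|X|\le J-mk/6$, so $\mathrm{OPT}\ge J+mk/6$. Finally, $\mu\log(2+G/\mu)\le13m\log(2+4n)=O(mk)$. ∎

## EC.3. Proofs from Section 6

### EC.3.1. Proof of Proposition 1

Take $r$-exclusive trips. If two of them have shortest paths through the same hub, then

$$tt(a_i,b_j)+tt(a_j,b_i)\le tt(a_i,b_i)+tt(a_j,b_j)<2r,$$

which contradicts exclusivity. So at most $h$ trips have length at least $1/2$.

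If two shorter trips start in the same cluster, then $tt(a_i,b_j)<1\le r$, again a contradiction. So there are at most $h'$ shorter trips. ∎

### EC.3.2. Proof of Theorem 4

It suffices to prove the estimate on $\mu$. The two statements then follow from Corollary 1 and from Theorem 2 with $\rho=\lceil L\rceil$.

*Upper bound.* We use the formula of Valtr (1995): *$k$ independent uniform points in a square are in convex position with probability $\big(\binom{2k-2}{k-1}/k!\big)^2$.* This is at most $16^k/(k!)^2$.

Fix a finite set $O\subset[0,L]^2$ such that each point of the square is within distance $1/2$ of $O$. Given $r$-exclusive trips, assign trip $i$ to a point $o\in O$ with $|a_i-o|\le1/2$. Consider a point $o$ that receives at least two trips, and take it as the origin. Every destination among these trips satisfies $|b_j|\ge r-1/2\ge1/2$, because it is at distance at least $r$ from the origin of another such trip.

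Apply the inversion $b^*=b/|b|^2$. For each $i$,

$$\frac{|b-a_i|^2-r^2}{|b|^2}=1-2a_i\cdot b^*-\big(r^2-|a_i|^2\big)|b^*|^2.$$

The right-hand side is concave in $b^*$. It is negative at $b_i^*$ and nonnegative at every other $b_j^*$. So $b_i^*$ is outside the convex hull of the others. The inverted destinations are therefore in convex position, whatever the value of $r$.

Points with $|b|\ge1/2$ are mapped into $[-2,2]^2$. On this event, the image of a uniform fire has density at most $|b|^4/L^2\le4L^2$. This is $64L^2$ times the uniform density on $[-2,2]^2$. The probability that some $o$ has $k$ such fires with images in convex position is thus at most

$$|O|\binom Gk(64L^2)^k\frac{16^k}{(k!)^2}\le|O|\Big(\frac{1024e^3L^2G}{k^3}\Big)^k.$$

For $k=\lceil(2048e^3L^2G)^{1/3}\rceil$, this tends to zero. Hence $\mu\le|O|k=O(G^{1/3})$ with probability tending to one.

*Lower bound.* For $0<\delta\le1/4$ and integers $0\le i<\lfloor1/(4\delta)\rfloor$, define

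$$I_i=[4i\delta,(4i+1)\delta],\qquad E_i=[0,\delta^2]\times I_i,\qquad F_i=[1-2\delta^2,1-\delta^2]\times I_i.$$

Let $a\in E_i$ and $b\in F_j$. If $i=j$, then $|a-b|^2\le(1-\delta^2)^2+\delta^2<1$. If $i\ne j$, then $|a-b|^2\ge(1-3\delta^2)^2+9\delta^2>1$. So $\mu\ge Z$, where $Z$ counts the indices $i$ for which both boxes contain a fire. Placing one fire in each box, for a suitable $\delta$, gives the two rows mentioned in Section 6.

For random fires, take $\delta=G^{-1/3}$, so that each box has area $1/G$. Both boxes of a given index are occupied with probability tending to $(1-e^{-1/L^2})^2$. Thus $\mathbb EZ=\Theta(G^{1/3})$.

Let $Z^{(g)}$ be the value of $Z$ after resampling the location of fire $g$. Then $|Z-Z^{(g)}|\le1$, and the difference is zero unless the old or the new location lies in a box. That event has probability at most $G^{-2/3}$. The Efron–Stein inequality gives

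$$\operatorname{Var}Z\le\tfrac12\sum_g\mathbb E\big(Z-Z^{(g)}\big)^2\le G^{1/3}.$$

By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with probability tending to one. ∎
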